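# SHARP GEOMETRIC CONDITIONS AND LOWER BOUNDS FOR A CLASS OF GENERALIZED VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the assumptions on the space can be relaxed in a theorem of Y. Liu [East Asian Math. J. 28 (2012), 265–280]. The theorem concerns a hybrid generalized $f$-projection algorithm for a relatively weak nonexpansive mapping and a variational inequality whose set-valued operator $T$ satisfies two sign conditions. Let $B$ be reflexive, strictly convex and smooth. For operators with weakly closed values, the theorem holds in $B$ if and only if $B$ is locally uniformly convex. For operators with closed values, it holds if and only if the duality mapping $J$ is also continuous. When $J$ is continuous, we show that the worst-case number of evaluations needed by deterministic methods to reach $\|Tx\|\le\varepsilon$ on normalized problems of this class is finite for every $\varepsilon>0$ if and only if $B$ is uniformly smooth. In infinite-dimensional $L^p$, $1<p<\infty$, this number has order $\varepsilon^{-\max\{2,p/(p-1)\}}$. Finally, inverse strong monotonicity can replace the first sign condition, with a step depending only on its constant and the space, only if $B$ is 2-uniformly convex.

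*Mathematics Subject Classification.* 47J25, 47H09, 46B20, 90C60.

*Key words and phrases.* Generalized variational inequalities, generalized $f$-projection, local uniform convexity, uniform smoothness, lower bounds.

## 1. Introduction

Let $B$ be a real Banach space with dual $B^*$. We assume throughout that **$B$ is reflexive, strictly convex and smooth**. The normalized duality mapping $J:B\to B^*$, determined by $\langle Jx,x\rangle=\|Jx\|^2=\|x\|^2$, is then a single-valued bijection. Its inverse $J^*$ is the duality mapping of $B^*$.

Given a nonempty closed convex set $K\subset B$, a mapping $T:K\to2^{B^*}$ and a convex functional $f$ on $K$, the generalized variational inequality asks for $x\in K$ and $u\in Tx$ with

$$\langle u,y-x\rangle+f(y)-f(x)\ge0,\qquad\forall y\in K.\tag{1.1}$$

We write $\Omega$ for the set of such points $x$.

Projection methods for (1.1) use the generalized projection $\pi_K$ of Alber [1] and the generalized $f$-projection $\pi_K^f$ of Wu and Huang [16], both recalled in Section 2. Following Fan [7], Fan, Liu and Li [8] replaced monotonicity of $T$ by two sign conditions, in which $\rho>0$ is fixed:

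$$\langle u,J^*(Jx-\rho u)\rangle\ge0,\qquad\forall x\in K,\ u\in Tx,\tag{1.2}$$

$$\langle u,y\rangle+f(y)\le0,\qquad\forall x\in K,\ u\in Tx,\ y\in\Omega.\tag{1.3}$$

They also required $J-\rho T$ to be compact. Liu [11, 12] removed that requirement and added a fixed point constraint.

**Theorem L.** (Liu [12], Theorem 3.1) *Assume that $B$ is uniformly convex and uniformly smooth. Let $f:K\to[0,\infty)$ be convex and lower semi-continuous. Let $T$ be upper semi-continuous, have nonempty closed values and satisfy (1.2) and (1.3). Let $S:K\to K$ be relatively weak nonexpansive, with $F:=\Omega\cap F(S)\ne\emptyset$. Starting from $x_0\in K$ and $C_0=K$, put*

$$\begin{cases}z_n=\pi_K(\beta_nJx_n+(1-\beta_n)JSx_n),\qquad u_n\in Tz_n,\\ y_n=J^*(\alpha_nJx_n+(1-\alpha_n)J\pi_K^f(Jz_n-\rho u_n)),\\ C_{n+1}=\{y\in C_n:V_2(y_n,y)\le V_2(x_n,y)\},\\ x_{n+1}=\pi^f_{C_{n+1}}Jx_0,\end{cases}\tag{1.4}$$

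*where $0\le\alpha_n<1$, $0<\beta_n<1$, $\limsup\alpha_n<1$ and $\liminf\beta_n(1-\beta_n)>0$. Then $x_n\to\pi_F^fJx_0$.*

Scheme (1.4) is a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota [15]; see [3] for a Hilbert space version without demiclosedness. For related fixed point schemes, the assumptions on the space have been relaxed. Qin, Cho and Kang [14] kept uniform smoothness and replaced uniform convexity by strict convexity and the Kadec–Klee property. Kimura and Takahashi [10] needed only the Kadec–Klee property and a Fréchet differentiable norm in a reflexive, strictly convex space. On the other hand, Iiduka and Takahashi [9] used the step $\pi_K(Jx-\rho Tx)$ for inverse-strongly monotone operators, and assumed 2-uniform convexity. All of these are sufficient conditions.

Our purpose is to find the conditions that are necessary as well.

1. For operators with weakly closed values, Theorem L holds exactly when $B$ is locally uniformly convex (Theorem 3.1).
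2. For operators with closed values, it holds exactly when $J$ is also continuous (Theorem 3.2).
3. If $J$ is continuous and $B$ is not uniformly smooth, no deterministic method has a uniform rate for the residual $\|Tx\|$ under (1.2) and (1.3). Uniform smoothness alone gives such a rate (Theorem 3.3), and we find its optimal order in infinite-dimensional $L^p$ (Corollary 3.5).
4. A single step $\rho$ makes (1.2) valid for all 1-inverse-strongly monotone operators vanishing at the origin exactly when $B$ is 2-uniformly convex. In every other space, (1.4) can fail without (1.2) even for linear operators of rank one (Theorem 3.6).

The lower bounds use the resisting oracle method of Nemirovski and Yudin [13]. The main new step is Lemma 2.4, which lets the oracle use one almost flat segment of the dual sphere many times.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Continuity and upper semi-continuity refer to the norm topologies. Thus $T$ is upper semi-continuous if every open set containing $Tx$ contains $Tx'$ for all $x'$ near $x$.

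The space $B$ is *locally uniformly convex* if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. It has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Its modulus of convexity is

$$\delta_B(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\},$$

and the infimum is unchanged if only unit vectors are used. It is *2-uniformly convex* if $\delta_B(t)\ge ct^2$ for some $c>0$.

We use the following standard facts [6, 17].

- The mappings $J$ and $J^*$ are the Gâteaux derivatives of $\frac12\|\cdot\|^2$ and are norm-to-weak continuous.
- Continuity of $J$ is equivalent to Fréchet differentiability of the norm of $B$ away from $0$, and to the Kadec–Klee property of $B^*$.
- The space $B$ is uniformly smooth if and only if $\delta_{B^*}(t)>0$ for all $t\in(0,2]$. This is automatic if $\dim B<\infty$.
- If $B$ is 2-uniformly convex, then $J^*$ is Lipschitz.

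As in [1, 12], put

$$V(\phi,x)=\|\phi\|^2-2\langle\phi,x\rangle+\|x\|^2,\qquad V_2(x,y)=V(Jx,y).$$

The functional $V$ is convex in each variable, $V(\phi,x)\ge(\|\phi\|-\|x\|)^2$, and $V_2(x,y)=0$ only for $x=y$. Expansion gives

$$V(\phi,y)=V(\phi,v)+V_2(v,y)+2\langle\phi-Jv,v-y\rangle.\tag{2.1}$$

**Definition 1.** ([1, 16]) For a nonempty closed convex $C\subset K$, the point $\pi_C^f\phi$ is the unique minimizer of $V(\phi,\cdot)+2\rho f$ on $C$. For $f=0$ it is denoted by $\pi_C\phi$.

The point $w=\pi_C^f\phi$ satisfies $\langle\phi-Jw,w-y\rangle+\rho f(y)-\rho f(w)\ge0$ for $y\in C$. Hence, by (2.1),

$$V(\phi,y)+2\rho f(y)\ge V(\phi,w)+V_2(w,y)+2\rho f(w),\qquad\forall y\in C.\tag{2.2}$$

**Definition 2.** A mapping $S:K\to K$ with fixed point set $F(S)$ is *relatively weak nonexpansive* if $V_2(Sx,y)\le V_2(x,y)$ for $x\in K$, $y\in F(S)$, and if $x_n\to x$, $Sx_n\to x$ imply $x\in F(S)$. The data $(K,f,T,S,\rho)$ are *admissible* if they satisfy the hypotheses of Theorem L other than those on $B$.

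**Definition 3.** Let $K$ be a nonempty closed convex subset of $\{x:\|x\|\le2\}$. Let $\mathcal T(K)$ consist of the continuous $T:K\to B^*$ that satisfy (1.2), (1.3) and $\Omega\ne\emptyset$, with $f=0$ and $\rho=1$.

A *deterministic method* on $K$ chooses $x_1,x_2,\ldots\in K$, each as an arbitrary function of the values of $T$ at the earlier points. We denote by $N_B(\varepsilon)\in\{1,2,\ldots,\infty\}$ the least $N$ such that every such $K$ has a method with

$$\min_{i\le N}\|Tx_i\|\le\varepsilon,\qquad\forall T\in\mathcal T(K).$$

The radius $2$ and the step $1$ are normalizations. The next lemma shows that the residual $\|Tx\|$ vanishes exactly on $\Omega$.

**Lemma 2.1.** (i) *A pair $(x,u)$ satisfies the inequality in (1.2) if and only if $t\mapsto\|Jx-tu\|$ is nonincreasing on $[0,\rho]$. In that case $u=0$ or $\langle u,x\rangle>0$.*

(ii) *If $f\ge0$ and (1.2), (1.3) hold, then $\Omega=\{x\in K:f(x)=0,\ 0\in Tx\}$.*

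(iii) *Let $f=0$ and let (1.2) hold. Suppose that $\bar x$ is the only point with $0\in T\bar x$, and that $\langle u,\bar x\rangle\le0$ for all $u\in T(K)$. Then $\Omega=\{\bar x\}$ and (1.3) holds.*

*Proof.* For $u\ne0$, the function $\frac12\|Jx-tu\|^2$ is strictly convex, with derivative $-\langle u,J^*(Jx-tu)\rangle$. This proves (i).

If $x\in\Omega$ and $u\in Tx$, then (1.3) gives $\langle u,x\rangle+f(x)\le0$. By (i), $u=0$ and $f(x)=0$. The other inclusion in (ii) follows from $f\ge0$.

In (iii), a solution $(x,u)$ of (1.1) has $\langle u,x\rangle\le\langle u,\bar x\rangle\le0$. Hence $u=0$ and $x=\bar x$. □

We call a pair $(x,u)$ *allowed* if it satisfies (1.2) with $\rho=1$. For $x\in B$ and a unit vector $b$, put

$$U(x,b)=Jx-\langle Jx,b\rangle Jb.$$

Then $\langle U(x,b),b\rangle=0$ and $J^*(Jx-U(x,b))=\langle Jx,b\rangle b$. So $(x,U(x,b))$ is always allowed.

Links between convexity and Bregman distances such as the following are familiar; compare [5].

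**Lemma 2.2.** (i) *If $V(\phi_n,x)\to0$, then $V(\phi_n,y)\to V_2(x,y)$ for every $y\in B$.*

(ii) *Let $B$ be locally uniformly convex and $a_n\to x$. If $V_2(a_n,b_n)\to0$ or $V_2(b_n,a_n)\to0$, then $b_n\to x$. In particular, $V(\phi_n,x)\to0$ implies $J^*\phi_n\to x$.*

(iii) *If $B$ is not locally uniformly convex, there are unit vectors $a,m_1,m_2,\ldots$ such that $V_2(m_k,a)\to0$ and $\{m_k\}$ has no strongly convergent subsequence.*

*Proof.* (i) We have $\|\phi_n\|\to\|x\|$ and $\langle\phi_n,x\rangle\to\|x\|^2$. By smoothness, every weak cluster point of $\{\phi_n\}$ is $Jx$. Thus $\phi_n\rightharpoonup Jx$, and the claim follows.

(ii) We have $\|b_n\|\to\|x\|$, so we may assume $x\ne0$. Apply $Ja_n$ in the first case, or $Jb_n$ in the second, to $a_n+b_n$. This gives $\|a_n+b_n\|\to2\|x\|$. Hence $\|x+b_n\|\to2\|x\|$, and $b_n\to x$.

(iii) Take unit vectors $a,v_k$ with $\|a+v_k\|\to2$ and $\inf\|v_k-a\|>0$. Put $m_k=(a+v_k)/\|a+v_k\|$. Then $\langle Jm_k,a\rangle\ge\|a+v_k\|-1\to1$, so $V_2(m_k,a)\to0$. A strong cluster point $m$ would satisfy $V_2(m,a)=0$. This is impossible because $\liminf\|m_k-a\|>0$. □

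**Lemma 2.3.** *Let $J$ be continuous. Let $K$ be as in Definition 3 and lie in a hyperplane not containing $0$. Let $\bar x\in K$, and let $x_1,\ldots,x_N\in K$ be distinct. Suppose that the pairs $(x_i,u_i)$ are allowed, $u_i\ne0$ and $\langle u_i,\bar x\rangle=0$. Then some $T\in\mathcal T(K)$ satisfies $Tx_i=u_i$ for all $i$.*

*Proof.* The continuous mapping $W(x)=U(x,\bar x/\|\bar x\|)$ satisfies

$$W(\bar x)=0,\qquad\langle W(x),\bar x\rangle=0,\qquad\langle W(x),x\rangle>0\quad(x\in K\setminus\{\bar x\}).\tag{2.3}$$

The last inequality holds because $x\notin\mathbb R\bar x$, so that $|\langle J\bar x,x\rangle|<\|\bar x\|\|x\|$.

By Lemma 2.1, $\langle u_i,x\rangle>0$ near $x_i$, and in particular $x_i\ne\bar x$. In small disjoint neighborhoods of the $x_i$, replace $W$ by continuous convex combinations of $W$ and $u_i$. This arranges $W(x_i)=u_i$ and preserves (2.3).

For $x\ne\bar x$, let $t(x)$ minimize $\|Jx-tW(x)\|$ on $[0,1]$. The minimizer is unique, hence continuous in $x$. It is positive by (2.3), and $t(x_i)=1$. Put $Tx=t(x)W(x)$ and $T\bar x=0$. Then $T$ is continuous, and parts (i) and (iii) of Lemma 2.1 give $T\in\mathcal T(K)$. □

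**Lemma 2.4.** *For $M\ge1$ and $0<\sigma\le1$, there is $s=s(M,\sigma)\in(0,\sigma]$ with the following property. Let $\dim B=\infty$, and let $\psi,d\in B^*$ and $v\in B$ satisfy*

$$\|\psi\pm d\|\le1,\qquad\langle\psi,v\rangle=0,\qquad\langle d,v\rangle=1,\qquad\|v\|\le M.\tag{2.4}$$

*Put $A=\{z:\langle\psi,z\rangle=1,\ \langle d,z\rangle=0\}$. Let $x,a\in A$ with $\|x\|\le2$ and $\|a\|\le1+s$, and let $u_1,\ldots,u_k\in B^*$ vanish at $a$. Then there are $u\in B^*$ and $a'\in A$ such that $(x,u)$ is allowed, $u_1,\ldots,u_k,u$ vanish at $a'$, and*

$$\|u\|>\frac1{16M},\qquad\|a'\|\le1+\sigma.$$

*Proof.* Choose an integer $L\ge100M$ with $(1+330M/L)/(1-10/L)\le1+\sigma$, and put $s=L^{-L-1}$.

All points of $A$ have norm at least $1$. If $|\langle Jx,a\rangle|\le\frac12$, take $a'=a$ and $u=U(x,a/\|a\|)$; then $\|u\|\ge\frac12$.

Assume now that $|\langle Jx,a\rangle|>\frac12$. Choose $\omega\in\{\frac12,-\frac12\}$ with

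$$|\langle Jx,v-\omega a\rangle|>\tfrac14,\tag{2.5}$$

and put $\phi=\psi+\omega d$, so that $\|\phi\|\le1$. Take a unit vector $h$ annihilated by $\psi,d,Jx,u_1,\ldots,u_k$, and let $Z=\operatorname{span}\{a,v,h\}$.

We first find a suitable small tilt of $\phi$. For $\kappa>0$, let $b_\kappa$ be the unit vector of $Z$ that maximizes $\phi+\kappa Jh$. Put

$$e_\kappa=1-\langle\phi,b_\kappa\rangle,\qquad w_\kappa=\langle Jh,b_\kappa\rangle\in[-1,1].$$

Comparing $b_\kappa$ with $a/\|a\|$ and with $b_{\kappa'}$ gives

$$e_\kappa\le s+2\kappa,\qquad e_\kappa\le e_{\kappa'}+\kappa(w_\kappa-w_{\kappa'}).$$

The differences $w_\kappa-w_{\kappa/L}$ for $\kappa=L^{-1},\ldots,L^{-L}$ have sum at most $2$. Fix one of these $\kappa$ for which the difference is at most $2/L$. Then

$$e_\kappa\le s+\frac{2\kappa}L+\frac{2\kappa}L\le\frac{5\kappa}L.$$

Write $b=b_\kappa=\lambda a+\mu v+\nu h$. By (2.4), $\lambda+|\mu|\le1$. Since $\lambda+\omega\mu=1-e_\kappa$, it follows that

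$$|\mu|\le2e_\kappa\le\frac{10\kappa}L,\qquad\lambda\ge1-2e_\kappa\ge1-\frac{10}L.$$

Consequently $|\langle Jx,b\rangle|\ge\frac12(1-10/L)-20M/L\ge\frac14$. By smoothness of $Z$,

$$Jb|_Z=m^{-1}(\phi+\kappa Jh)|_Z,\qquad m=\|(\phi+\kappa Jh)|_Z\|\in(0,2].\tag{2.6}$$

Next, put $u=U(x,b)$. Then $(x,u)$ is allowed, $\|u\|\le4$, and (2.6) gives $|\langle u,h\rangle|\ge\kappa/8$. Define

$$t=\frac{\mu\langle u,v\rangle}{\langle u,h\rangle},\qquad a'=\frac{b-\mu v+th}\lambda.$$

Since $a'\in a+\mathbb Rh$, it belongs to $A$ and is annihilated by $u_1,\ldots,u_k$. The choice of $t$ gives $\langle u,a'\rangle=0$. Moreover $|t|\le320M/L$, so

$$\|a'\|\le\frac{1+330M/L}{1-10/L}\le1+\sigma.$$

Finally, put $z=v-\omega a-\langle Jh,v-\omega a\rangle h$. Then $\|z\|\le4M$, and both $\phi$ and $Jh$ vanish at $z$. By (2.6), $\langle u,z\rangle=\langle Jx,v-\omega a\rangle$. Now (2.5) gives $\|u\|>1/(16M)$. □

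## 3. Main results

We say that *Theorem L holds* for given data if (1.4) is well defined and converges strongly to $\pi_F^fJx_0$ for every starting point, all parameters permitted in Theorem L, and all selections $u_n\in Tz_n$.

**Theorem 3.1.** *Let $B$ be reflexive, strictly convex and smooth. Theorem L holds for all admissible data in which $T$ has weakly closed values if and only if $B$ is locally uniformly convex.*

*If $B$ is not locally uniformly convex, then for any permitted $\{\alpha_n\},\{\beta_n\}$ there are admissible data with $K=B$, $f=0$ and $T=0$ such that the iterates from $x_0=0$ stay at distance greater than $1$ from $F$.*

*Proof.* We first derive an estimate valid for all admissible data. Put

$$q_n=J^*(\beta_nJx_n+(1-\beta_n)JSx_n),\qquad v_n=J^*(Jz_n-\rho u_n),\qquad w_n=\pi_K^fJv_n.$$

Let $\bar x\in F$. Then $f(\bar x)=0$ by Lemma 2.1, and $\langle u_n,v_n-\bar x\rangle\ge0$ by (1.2) and (1.3). From (2.1), (2.2) and Definition 2 we get

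$$\begin{aligned}V_2(x_n,\bar x)&\ge\beta_nV_2(x_n,\bar x)+(1-\beta_n)V_2(Sx_n,\bar x)\\&=V_2(q_n,\bar x)+\beta_nV_2(x_n,q_n)+(1-\beta_n)V_2(Sx_n,q_n),\\ V_2(q_n,\bar x)&\ge V_2(z_n,\bar x)+V_2(q_n,z_n),\\ V_2(z_n,\bar x)&\ge V_2(v_n,\bar x)+V_2(z_n,v_n),\\ V_2(v_n,\bar x)&\ge V_2(w_n,\bar x)+V_2(v_n,w_n)+2\rho f(w_n).\end{aligned}$$

Adding these and using convexity of $V(\cdot,\bar x)$ yields

$$V_2(x_n,\bar x)-V_2(y_n,\bar x)\ge(1-\alpha_n)\Delta_n,\tag{3.1}$$

where

$$\begin{aligned}\Delta_n={}&\beta_nV_2(x_n,q_n)+(1-\beta_n)V_2(Sx_n,q_n)+V_2(q_n,z_n)\\&+V_2(z_n,v_n)+V_2(v_n,w_n)+2\rho f(w_n)\ge0.\end{aligned}$$

The inequality defining $C_{n+1}$ is affine in $y$. By induction, each $C_n$ is therefore closed, convex and contains $F$, and (1.4) is well defined.

*Sufficiency.* Let $B$ be locally uniformly convex. Let $x^*$ minimize $G=V(Jx_0,\cdot)+2\rho f$ on $\bigcap C_n$. For $n\ge1$ we have $G(x_n)\le G(x^*)$, so $\{x_n\}$ is bounded. Every weak cluster point lies in $\bigcap C_n$ and minimizes $G$ there. Hence $x_n\rightharpoonup x^*$.

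Both $f$ and the norm are weakly lower semi-continuous, so $G(x_n)\le G(x^*)$ forces $\|x_n\|\to\|x^*\|$. Thus $V_2(x^*,x_n)\to0$, and $x_n\to x^*$ by Lemma 2.2(ii).

Since $x^*\in C_{n+1}$, we have $V_2(y_n,x^*)\le V_2(x_n,x^*)\to0$. By Lemma 2.2(i), the left side of (3.1) tends to $0$. Hence $\Delta_n\to0$. Successive applications of Lemma 2.2(ii) show that

$$q_n,\quad Sx_n,\quad z_n,\quad v_n,\quad w_n$$

all converge strongly to $x^*$. In particular $x^*\in F(S)$ and $f(x^*)=0$. Also

$$\rho u_n=Jz_n-Jv_n\rightharpoonup0,\qquad\operatorname{dist}(u_n,Tx^*)\to0,\tag{3.2}$$

the second limit by upper semi-continuity. If $Tx^*$ is weakly closed, then $0\in Tx^*$, and $x^*\in F$ by Lemma 2.1. Since $F\subset\bigcap C_n$, we conclude that $x^*=\pi_F^fJx_0$.

*Necessity.* Suppose that $B$ is not locally uniformly convex, and take $a,m_k$ from Lemma 2.2(iii). With $K=B$, $f=0$, $T=0$ and $x_0=0$, the point $x_n$ has least norm in $C_n$, and

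$$Jy_n=(1-\gamma_n)Jx_n+\gamma_nJSx_n,\qquad\gamma_n=(1-\alpha_n)(1-\beta_n)\in(0,1).$$

We define $Sx_n$ inductively, keeping $a$ in the interior of $C_n$. If $a$ is interior to $C_n$, then $\|x_n\|<1$. Therefore

$$V_2(x_n,a)>0,\qquad V_2(x_n,2a)\ge(2-\|x_n\|)^2>1=V_2(a,2a).$$

By Lemma 2.2(i), there is an index $k_n$, larger than those already used, with

$$V_2(m_{k_n},a)<V_2(x_n,a),\qquad V_2(m_{k_n},2a)<V_2(x_n,2a).$$

Set $Sx_n=m_{k_n}$. Convexity gives $V_2(y_n,a)<V_2(x_n,a)$, so $a$ is interior to $C_{n+1}$. It also follows that $y_n\ne x_n$, so $x_n\notin C_{n+1}$. The points $x_n$ are thus distinct, and the definition is consistent.

Put $Sx=2a$ at all other points. Then $F(S)=\{2a\}$ and $V_2(Sx,2a)\le V_2(x,2a)$ for all $x$.

Suppose that $b_j\to b$ and $Sb_j\to b$. The range of $S$ is closed and discrete, so $Sb_j=b$ for large $j$. If $b\ne2a$, then $\|b\|=1$, whereas $S^{-1}(b)$ is a finite set of points of norm less than $1$. This contradicts $b_j\to b$. Thus $S$ is relatively weak nonexpansive, $F=\{2a\}$, and $\|x_n-2a\|>1$ for all $n$. □

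Theorem L permits values of $T$ that are only norm closed. This changes the answer.

**Theorem 3.2.** *Let $B$ be reflexive, strictly convex and smooth. Theorem L holds for all admissible data if and only if $B$ is locally uniformly convex and $J$ is continuous.*

*If $B$ is locally uniformly convex and $J$ is discontinuous, there are admissible data on a line segment $K$, with $f=0$ and $\rho=1$, for which a sequence (1.4) with $\alpha_n=0$ and $\beta_n=\frac12$ converges to a point outside $\Omega$.*

*Proof.* If $B$ is locally uniformly convex and $J$ is continuous, then $u_n\to0$ in (3.2). Closedness of $Tx^*$ then suffices in the preceding proof. In view of Theorem 3.1, it remains to prove the second statement.

Since $J$ is homogeneous and norm-to-weak continuous, there are a unit vector $a$ and unit functionals $\psi_k\rightharpoonup Ja$ with $\inf\|\psi_k-Ja\|>0$.

*The set $K$ and the mapping $S$.* Choose a unit vector $h\in\ker Ja$ and put

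$$x(s)=a+sh,\qquad K=\{x(s):|s|\le1\},\qquad g(s)=\langle Jx(s),h\rangle,\qquad\Phi(s)=V_2(x(s),a).$$

The function $g$ is continuous and strictly increasing, with $g(0)=0$. The function $\Phi$ is continuous and vanishes only at $0$. Since $\frac d{ds}V(\phi,x(s))=2(g(s)-\langle\phi,h\rangle)$, we have:

(P1) If $|s|\le1$ and $\langle\phi,h\rangle=g(s)$, then $\pi_K\phi=x(s)$.

(P2) If $s<s'$, then $t\mapsto V_2(x(s'),x(t))-V_2(x(s),x(t))$ is strictly decreasing.

For $s<0$ near $0$, define $\hat s>0$ by $g(\hat s)=-g(s)$. Replacing $h$ by $-h$ if necessary, we may assume that $\Phi(\hat s)\le\Phi(s)$ for negative $s$ arbitrarily close to $0$. Let $I\subset(-1,0)$ be the set of these $s$ with $\hat s<1$. Define

$$Sx(s)=\begin{cases}x(\hat s),&s\in I,\\ x(\max\{s,0\}),&s\notin I.\end{cases}$$

Then $F(S)=\{x(t):0\le t\le1\}$. The inequality $V_2(Sx,x(t))\le V_2(x,x(t))$ holds at $t=0$, and hence for $t\ge0$ by (P2). Also $\|Sx(s)-x(s)\|\ge|s|$ for $s<0$. Thus $S$ is relatively weak nonexpansive.

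*A continuous branch of $T$.* Put $\bar x=x(1)$, and choose $\xi\in B^*$ with $\langle\xi,x(s)\rangle=1-s$. By Lemma 2.2(ii), $J^*$ is continuous, and

$$J^*(Jx'-t\xi)\to x\qquad\text{as }x'\to x,\ t\to0.$$

Hence each $x\in K\setminus\{\bar x\}$ has a neighborhood and a number $t_x\in(0,1]$ such that $(x',t\xi)$ is allowed for $x'$ in that neighborhood and $0\le t\le t_x$. Combine the numbers $t_x$ by a partition of unity and multiply by $(1-s)/2$. We obtain a continuous $\kappa:K\to[0,1]$, vanishing only at $\bar x$, for which all pairs $(x,\kappa(x)\xi)$ are allowed.

*Further values at $a$.* The functionals $Ja-\psi_k$ tend to $0$ at $a$ and at $h$. Subtract from them linear combinations of $Ja$ and $\xi$ with coefficients tending to $0$, and discard finitely many terms. This gives functionals $d_k$ vanishing at $a$ and $h$, with $\eta\le\|d_k\|\le3$ for some $\eta>0$. Moreover,

$$\|Ja-td_k\|\to1\qquad(0\le t\le1).\tag{3.3}$$

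The lower estimate follows by evaluation at $a$, and the upper one by convexity.

Choose $\lambda\in(0,\frac12]$ such that $|\langle\xi,J^*\phi\rangle-1|\le\frac14$ whenever $\|\phi-Ja\|\le9\lambda$. Put $\theta_0=\lambda\eta/(2\|\xi\|)$. Fix $0<\theta\le\theta_0$ and consider $u=\lambda d_k+\theta\xi$. For $t=1,2$, the mean value theorem gives

$$\tfrac12\|Ja-tu\|^2=\tfrac12\|Ja-t\lambda d_k\|^2-t\theta c_t,\qquad\tfrac34\le c_t\le\tfrac54.$$

By (3.3), $\|Ja-2u\|<\|Ja-u\|$ for large $k$. By convexity and Lemma 2.1, $(a,u)$ is then allowed. Thus for every $\theta\in(0,\theta_0]$ there is $u^\theta\in B^*$ such that

$$(a,u^\theta)\text{ is allowed},\qquad\|u^\theta\|\ge\lambda\eta/2,\qquad\langle u^\theta,\bar x\rangle=0,\qquad\langle u^\theta,h\rangle=-\theta.$$

The first three properties pass to strong limits. Define

$$Tx=\{\kappa(x)\xi\}\quad(x\ne a),\qquad Ta=\{\kappa(a)\xi\}\cup\overline{\{u^\theta:0<\theta\le\theta_0\}}.$$

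This mapping is upper semi-continuous and has closed values. By Lemma 2.1(iii), the data are admissible and $\Omega=F=\{\bar x\}$.

*The iterates.* Fix $\omega\in(0,1)$ with $g(\omega)\le\theta_0$, and let $I'=\{s\in I:\Phi(s)<\Phi(\omega)\}$. Start at $x_0=x(s_0)$ with $s_0\in I'$.

Suppose that $x_n=x(s_n)$ with $s_n\in I'$. Since $\beta_n=\frac12$, (P1) gives $z_n=a$. As $0<\Phi(s_n)<\Phi(\omega)$, we can choose $s_{n+1}\in I'\cap(s_n/2,0)$ so close to $0$ that

$$V_2(a,x(s_{n+1}))<V_2(x_n,x(s_{n+1}))<V_2(x(\omega),x(s_{n+1})).$$

By continuity, some $\omega_n\in(0,\omega)$ satisfies

$$V_2(x(\omega_n),x(s_{n+1}))=V_2(x_n,x(s_{n+1})).$$

Select $u_n=u^{g(\omega_n)}\in Tz_n$. Then $y_n=x(\omega_n)$ by (P1), and $C_{n+1}=\{x(t):s_{n+1}\le t\le1\}$ by (P2). Since $V_2(x_0,x(t))$ increases for $t\ge s_0$, we get $x_{n+1}=x(s_{n+1})$. Therefore $x_n\to a\notin\Omega$. □

*Remark 1.* The spaces in Theorem 3.2 are those with the Kadec–Klee property and a Fréchet differentiable norm, which Kimura and Takahashi [10] used for fixed point problems. Identifying the limit as the projection onto $\bigcap C_n$ also follows their approach. Our contributions are the two necessity statements and the removal of Fréchet differentiability in Theorem 3.1. That theorem covers closed convex values, compact values and continuous single-valued operators.

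*Remark 2.* The two theorems describe different classes. On $\ell^2$, the norm given by

$$|\phi|_*^2=\max\Big\{\phi_0^2,\sum_{i\ge1}\phi_i^2\Big\}+\sum_{i\ge0}2^{-i}\phi_i^2$$

is strictly convex. The sequence $e_0+e_k$ shows that it lacks the Kadec–Klee property. Its dual norm $|\cdot|$ is therefore smooth but not Fréchet differentiable. The same is true of the uniformly convex norm $(\|x\|_2^2+|x|^2)^{1/2}$. For this norm, Theorem L holds for operators with closed convex values and fails for some operator with closed values.

*Remark 3.* The second failure can be repaired. Add the inequality $\langle u_n,y\rangle\le0$ to the definition of $C_{n+1}$. The modified scheme converges for all admissible data whenever $B$ is locally uniformly convex.

Indeed, the proof up to (3.2) is unchanged. Suppose that $0\notin Tx^*$. Since $\langle u_n,x^*\rangle\le0$, Lemma 2.1(i) shows that no $u_n$ lies in $Tx^*$. The weakly compact set $\{0,u_0,u_1,\ldots\}$ is then closed and disjoint from $Tx^*$. As $z_n\to x^*$, this contradicts upper semi-continuity.

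Uniform smoothness is thus unnecessary for convergence. We now show that no deterministic method has a uniform residual bound without it.

**Theorem 3.3.** *Let $B$ be reflexive, strictly convex and smooth, with $J$ continuous. Then $N_B(\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if $B$ is uniformly smooth. If $\delta_{B^*}(t)\ge ct^q$ for some $c>0$ and $q\ge2$, then*

$$N_B(\varepsilon)\le1+2^{q+2}c^{-1}\varepsilon^{-q}.$$

*Proof.* Let $B$ be uniformly smooth, $T\in\mathcal T(K)$ and $\bar x\in\Omega$. Use the iteration

$$u_n=Tx_n,\qquad x_{n+1}=\pi_K(Jx_n-u_n).$$

Suppose that $\|u_n\|>\varepsilon$. Lemma 2.1 gives $\|Jx_n-u_n\|\le\|x_n\|$, so $\varepsilon/2<\|x_n\|\le2$. By the same lemma and the definition of $\delta_{B^*}$,

$$\|Jx_n-u_n\|\le\|Jx_n-\tfrac12u_n\|\le\|x_n\|\Big(1-\delta_{B^*}\Big(\frac{\|u_n\|}{\|x_n\|}\Big)\Big).$$

Using (2.2) and $\langle u_n,\bar x\rangle\le0$, we obtain

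$$V_2(x_n,\bar x)-V_2(x_{n+1},\bar x)\ge\|x_n\|^2-\|Jx_n-u_n\|^2\ge\|x_n\|^2\delta_{B^*}\Big(\frac{\|u_n\|}{\|x_n\|}\Big).$$

The right side is at least $\frac14\varepsilon^2\delta_{B^*}(\varepsilon/2)$, and at least $c2^{2-q}\varepsilon^q$ in the power case. Since $V_2(x_1,\bar x)\le16$, both upper bounds follow.

Conversely, suppose that $B$ is not uniformly smooth. Then $\dim B=\infty$. There is $\eta\in(0,1]$ for which we can find $\psi,d\in B^*$ with

$$\|\psi\pm d\|\le1,\qquad\|d\|\ge\eta,$$

and with $\|\psi\|$ arbitrarily close to $1$. Put $M=3/\eta$. Given $N$, define $s_N=1$ and $s_{k-1}=s(M,s_k)$ by Lemma 2.4.

Take a unit vector $b$ with $\langle\psi,b\rangle=\|\psi\|$, and take $v_0$ with $\langle d,v_0\rangle=1$ and $\|v_0\|\le1/\eta$. Then $|\langle d,b\rangle|\le1-\|\psi\|$. If $\|\psi\|$ is close enough to $1$, a multiple $a_0$ of $b-\langle d,b\rangle v_0$ satisfies

$$\langle\psi,a_0\rangle=1,\qquad\langle d,a_0\rangle=0,\qquad\|a_0\|\le1+s_0.$$

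The vector $v=v_0-\langle\psi,v_0\rangle a_0$ satisfies (2.4). Let $K=\{z\in A:\|z\|\le2\}$, with $A$ as in Lemma 2.4.

Consider any deterministic method on $K$. We answer its queries $x_1,\ldots,x_N$ by functionals $u_1,\ldots,u_N$, maintaining points $a_k\in A$ with

$$\|a_k\|\le1+s_k,\qquad\langle u_i,a_k\rangle=0\quad(i\le k).$$

If $x_k$ repeats an earlier query, repeat the answer and put $a_k=a_{k-1}$. Otherwise, apply Lemma 2.4 to $x_k$ and $a_{k-1}$ to obtain $u_k$ and $a_k$.

Lemma 2.3, with $\bar x=a_N$, gives an operator $T\in\mathcal T(K)$ that produces exactly these answers. All of them have norm greater than $1/(16M)$. Since $M$ does not depend on $N$, we conclude that $N_B(1/(16M))=\infty$. □

Recall that $\ell^r$ is *finitely representable* in $B$ if, for all $n$ and $\eta>0$, some subspace of $B$ is $(1+\eta)$-isomorphic to $\ell^r_n$.

**Theorem 3.4.** *Let $B$ be reflexive, strictly convex and smooth, with $J$ continuous. If $\ell^r$ is finitely representable in $B$ for some $1<r\le2$, then*

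$$N_B(\varepsilon)\ge\tfrac12(16\varepsilon)^{-r/(r-1)}\qquad(\varepsilon>0).$$

*Proof.* Fix $N\ge1$, and put $\tau=(2N)^{-1/r}$ and $\eta=\tau^r/24$. Choose a subspace $E\subset B$ whose basis consists of a vector $e_0$ and $N$ blocks of $N+1$ vectors, such that the $\ell^r$ norm $|\cdot|$ of the coordinates satisfies

$$|z|\le\|z\|\le(1+\eta)|z|.$$

Let $K$ consist of the $z\in E$ with $e_0$-coordinate $1$ and $\|z\|\le2$. Put $a_0=e_0$.

A repeated query receives its earlier answer, and then $a_k=a_{k-1}$. For a new query $x_k$, choose $h$ in the span of the $k$th block, with $|h|=1$, annihilated by $Jx_k,u_1,\ldots,u_{k-1}$. Put

$$a_k=a_{k-1}+\tau h,\qquad b=a_k/\|a_k\|,\qquad u_k=U(x_k,b).$$

All answers given so far vanish at $a_k$. Also $|a_k|^r=|a_{k-1}|^r+\tau^r\le\frac32$, so $a_k\in K$ and $|a_k|-|a_{k-1}|\ge\tau^r/3$. Therefore

$$\tau\langle Jb,h\rangle\ge\|a_k\|-\|a_{k-1}\|\ge\tau^r/3-2\eta=\tau^r/4.$$

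If $|\langle Jx_k,b\rangle|\le\frac12$, then $\|u_k\|\ge\frac12$, because $\|x_k\|\ge1$. Otherwise, evaluation at $h$ gives $\|u_k\|>\tau^{r-1}/16$.

By Lemma 2.3, the answers come from some $T\in\mathcal T(K)$. Thus $N_B(\varepsilon)>N$ whenever $16\varepsilon\le(2N)^{-(r-1)/r}$, which proves the bound. □

**Corollary 3.5.** *If $B$ is an infinite-dimensional $L^p$ space and $1<p<\infty$, there are constants $c_p,C_p>0$ such that*

$$c_p\,\varepsilon^{-q}\le N_B(\varepsilon)\le C_p\,\varepsilon^{-q}\qquad(0<\varepsilon\le1),\qquad q=\max\Big\{2,\frac p{p-1}\Big\}.$$

*Proof.* The modulus of convexity of $B^*$ is at least $ct^q$ [17], so Theorem 3.3 gives the upper bound. The space $B$ contains $\ell^p$ isometrically. By Dvoretzky's theorem [2], $\ell^2$ is finitely representable in every infinite-dimensional Banach space. Apply Theorem 3.4 with $r=\min\{p,2\}$. □

*Remark 4.* For Lipschitz convex minimization on $L^p$ balls of large dimension, the optimal exponent is $\max\{2,p\}$ [4, 13]. Under (1.2), $p$ is replaced by its conjugate exponent. Our lower bounds concern deterministic methods and the residual $\|Tx\|$, and the hard set $K$ depends on $N$.

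*Remark 5.* The $\ell^2$-sum of the planes $\ell_2^{1+1/n}$, $n\ge1$, is locally uniformly convex together with its dual, but it is not uniformly smooth. In this space, Theorem L holds for all admissible data, although $N_B(\varepsilon)=\infty$ for small $\varepsilon$.

Finally, we ask whether (1.2) can be replaced by inverse strong monotonicity. A mapping $T$ is *1-inverse-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$.

For $\|\phi\|=1$, the rank-one operator $T_\phi x=\langle\phi,x\rangle\phi$ has this property. With $K=B$ and $f=0$, it has $\Omega=\ker\phi$ and satisfies (1.3).

**Theorem 3.6.** *For a reflexive, strictly convex and smooth space $B$, the following are equivalent.*

(a) *$B$ is 2-uniformly convex.*

(b) *For some $\rho>0$, every 1-inverse-strongly monotone $T:B\to B^*$ with $T0=0$ satisfies (1.2).*

(c) *For some $\rho>0$, the scheme (1.4) with $K=B$, $f=0$, $S$ the identity and $\alpha_n=0$ is well defined and converges to a point of $\Omega$ for every $x_0$ and every $T=T_\phi$ with $\|\phi\|=1$.*

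*Proof.* Assume (a), and let $L$ be a Lipschitz constant of $J^*$. For $T$ as in (b) and $\rho=1/L$,

$$\langle Tx,J^*(Jx-\rho Tx)\rangle\ge\langle Tx,x\rangle-L\rho\|Tx\|^2\ge0.$$

This proves (b), and Theorem 3.1 then gives (c).

Next, each of (b) and (c) implies

$$\|Jx-\rho\langle\phi,x\rangle\phi\|\le\|x\|\qquad(x\in B,\ \|\phi\|=1).\tag{3.4}$$

For (b), this is Lemma 2.1(i). For (c), start at $x_0=x$. The limit $\bar x$ lies in $C_1\cap\ker\phi$, and $Jy_0-Jx_0$ is a multiple of $\phi$. Hence $V_2(y_0,\bar x)\le V_2(x_0,\bar x)$ reduces to $\|y_0\|\le\|x_0\|$, which is (3.4).

It remains to derive (a) from (3.4). By convexity we may assume $\rho\le1$. Taking $\phi=u/\|u\|$ and using convexity again, we get

$$\|x\|=1,\quad\|u\|^2\le\rho\langle u,x\rangle\quad\Longrightarrow\quad\|Jx-u\|\le1.\tag{3.5}$$

Let $y,y'$ be unit vectors with $t=\|y-y'\|>0$ and $y+y'\ne0$. Put $x=(y+y')/\|y+y'\|$. We may assume $\|y-x\|\ge t/2$. Choose a unit functional $\chi$ with $\langle\chi,y-x\rangle=\|y-x\|$, and set

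$$\mu=\frac{\rho t}{36},\qquad\lambda=\frac{\mu t}4,\qquad u=\lambda Jx-\mu(\chi-\langle\chi,x\rangle Jx).$$

Then $\|u\|^2\le9\mu^2=\rho\lambda=\rho\langle u,x\rangle$. With $\gamma=1-\langle Jx,y\rangle\ge0$, (3.5) yields

$$1\ge\langle Jx-u,y\rangle\ge1-\lambda-\gamma+\frac{\mu t}2-\mu\gamma.$$

Thus $\gamma\ge\mu t/8=\rho t^2/288$. Since $\|y+y'\|=\langle Jx,y+y'\rangle\le2-\gamma$, we obtain $\delta_B(t)\ge\rho t^2/576$. □

*Remark 6.* On $K=B=\ell^p$ with $2<p<\infty$, no nonzero bounded linear $T$ satisfies (1.2), even if $\rho$ depends on $T$.

To see this, let $p'=p/(p-1)$ and $j(x)=\|x\|^{p-2}Jx$. By Pitt's theorem [2], every bounded linear operator from $\ell^p$ to $\ell^{p'}$ is compact, so $Te_k\to0$. Apply $\|Jx-\rho Tx\|\le\|x\|$ at $x=e_k+th$, where $h$ is finitely supported and $t>0$. Letting $k\to\infty$ gives

$$\|t^{p-1}j(h)-\rho c_tt\,Th\|^{p'}\le t^p\|h\|^p,\qquad c_t=(1+t^p\|h\|^p)^{(p-2)/p}\ge1.$$

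Hence $\rho\|Th\|\le2t^{p-2}\|h\|^{p-1}$. Letting $t\to0$ gives $Th=0$, and so $T=0$.
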